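\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Arbitrary slow dynamics from degree assortativity]{A gain threshold for arbitrary slow dynamics in assortative mean-field networks of theta neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A directed network has (out,out) degree assortativity if the out-degrees of connected neurons are statistically dependent. Numerical work has suggested that this type of assortativity does not influence the dynamics. We study the Ott/Antonsen equations for a purely excitatory or purely inhibitory network of theta neurons, with finitely many in-degrees and an independent, atomless distribution of out-degrees. The degree distributions and all neuronal parameters are held fixed. For almost all parameter values we prove the following alternative at any linearly stable fixed point of the neutral network, in terms of an explicit peak gain $\gamma$. If $\gamma<1$, the fixed point attracts the same neighbourhood for every (out,out) assortativity. If $\gamma>1$, such assortativity alone can create, arbitrarily near the fixed point, an attracting oscillation whose slow modulation follows any prescribed vector field on a torus of any dimension, up to an arbitrarily small $C^1$ error. The same is possible at full amplitude whenever the neutral network has a non-degenerate stable oscillation. In the networks we construct, all four assortativity coefficients are zero.
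\end{abstract}

\maketitle

\section{Introduction}

A wiring diagram of even a small part of the brain is too large to be interpreted directly, so it is usually summarised by a few statistics. The first of these are the distributions of in- and out-degree. The next are the correlations between the degrees of connected neurons, known as degree assortativity. These are of four types~\cite{Foster}, since one can pair either degree of the sending neuron with either degree of the receiving one. One would like to know how much of a network's behaviour is decided by such statistics, and how much is left open.

Several authors have approached this question by varying an assortativity coefficient in a particular model. Schmeltzer et al.~\cite{Schmeltzer} did so for integrate-and-fire neurons, K\"ahne et al.~\cite{Kahne} for firing rate models, and Restrepo and Ott~\cite{RO} for phase oscillators. Chandra et al.~\cite{Chandra} derived mean-field equations for assortative networks of theta neurons. Our starting point is the work of Bl\"asche, Means and Laing~\cite{BML}, who followed the fixed points and bifurcations of such networks for each of the four types. In their computations the types involving the sender's in-degree moved the bifurcations, while the (out,in) and (out,out) types changed nothing. They saw bistability for excitatory coupling and periodic oscillations for inhibitory coupling.

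Here we ask what the whole class of (out,out) assortativities can do, when the neurons, the coupling strength and the degree distributions are fixed. We work with the mean-field equations, and assume that the in-degree takes finitely many values, that the out-degree has an atomless distribution, and that the two degrees of a neuron are independent. There are two main results.

First, one oscillation is enough to produce any slow dynamics (Theorem~\ref{thm:rhythm}). Suppose that the neutral network has a hyperbolic stable periodic orbit whose phase interaction function has a non-zero first harmonic. Choose any vector field on a torus of any dimension. Then some (out,out) assortativity gives an attracting invariant torus on which a slowed-down copy of that field, with arbitrarily small $C^1$ error, modulates the mean firing rate in a prescribed way.

Second, at a linearly stable fixed point of the neutral network there is a sharp threshold (Theorem~\ref{thm:threshold}). It is given by the peak gain $\gamma$ of an explicit rational function. For $\gamma<1$ no (out,out) assortativity can create a new attractor near the fixed point. For $\gamma>1$, under a non-degeneracy condition which holds for almost all parameter values, all of the dynamics just described occur in every neighbourhood of it. Both cases arise for excitatory and for inhibitory coupling. In particular, for suitable parameters, rewiring alone can give a stable, purely excitatory network a chaotic attractor, or any number of coexisting stable rhythms.

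The networks we construct have all four assortativity coefficients equal to zero. If the degrees are sorted into finitely many bins chosen in advance, they also have the same fraction of edges between any two bins as the neutral network.

Realising arbitrary dynamics within a class of equations is an old idea~\cite{Smale,Polacik}, and it has been carried out for rate and oscillator networks~\cite{FN,VR,LRM,BGP}. Those network constructions choose weights of both signs and individual biases or inputs. Neither is available here: all synapses are equal, all neurons have the same distribution of intrinsic currents, and the degrees are prescribed. The closest earlier result that we know of, due to Nijholt et al.~\cite{NPQT}, is discussed in Sec.~\ref{sec:disc}.

Sec.~\ref{sec:model} introduces the model, and Sec.~\ref{sec:assembly} shows how to obtain a prescribed effective connectivity without changing the degrees. In Sec.~\ref{sec:imple} we implement a given vector field in a system of phase equations. The main theorems are stated and proved in Sec.~\ref{sec:res} and discussed in Sec.~\ref{sec:disc}. Appendix~\ref{sec:app} shows that large spiking networks follow the mean-field solutions over any finite time.

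\section{Model description and simplifications}
\label{sec:model}

The model is that of~\cite{BML}. For $n=1,\dots,N$,
\be
\frac{d\theta_n}{dt}=1-\cos\theta_n+(1+\cos\theta_n)(\eta_n+I_n),\qquad
I_n=\frac{K}{k}\sum_{n'=1}^N A_{nn'}P(\theta_{n'}). \label{eq:theta}
\ee
Here $A$ is the adjacency matrix, $k$ is the mean degree and $K\ne0$ is the coupling strength. The pulse $P(\theta)$ is a positive multiple of $(1-\cos\theta)^q$, for an integer $q\geq2$. The currents $\eta_n$ are independent and Lorentzian, with centre $\eta_0$ and half-width $\Delta>0$.

\subsection{Degrees and assortativity}
We measure degrees in units of $k$. The in-degree $a$ takes finitely many (at least two) positive values, with probabilities $p_a>0$. The out-degree $b$ is independent of $a$ and has an atomless distribution $\nu$ with compact support in $(0,\infty)$. Both degrees have mean one.

A neuron with degrees $(a',b')$ connects to one with degrees $(a,b)$ with probability
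\be
\frac{k}{N}\,a\,b'\,c(b,b'). \label{eq:prob}
\ee
By an \emph{(out,out) assortativity} we mean a bounded measurable function $c\geq0$ such that
\be
\int c(b,b')\,b'\,\nu(db')=1,\qquad \int c(b,b')\,\nu(db)=1. \label{eq:marg}
\ee
These conditions say that the expected in- and out-degrees are the prescribed ones. The \emph{neutral} network has $c\equiv1$.

For a randomly chosen edge, $a$, $a'$ and the pair $(b,b')$ are independent, and the pair has distribution $c(b,b')b'\nu(db)\nu(db')$. The (in,in), (in,out) and (out,in) Pearson coefficients therefore vanish for every $c$.

\subsection{Mean-field equations}
The variable $V=\tan(\theta/2)$ satisfies $\dot V=V^2+\eta+I$. In the Ott/Antonsen description~\cite{OA,LBS,MPR}, the values of $V$ among neurons with given degrees have a Lorentzian distribution, with centre $v$ and half-width $\rho$. We use $\zeta=v+i\rho$ as the state. The order parameter of~\cite{BML} is $z=(1+i\zeta)/(1-i\zeta)$, and the firing rate is $\rho/\pi$.

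Let $H(\zeta)$ be the mean of $P$ over this distribution. It is harmonic in the upper half-plane, so $H=h+\bar h$ with $h$ holomorphic, and $0<H<\max P$. As a function of $V$, the pulse is even and strictly increasing in $|V|$. Hence $H$ is even in $v$, and
\be
H_v=2\Re h'\ \text{has the sign of }v,\qquad H_\rho>0\ \text{when }v=0. \label{eq:H}
\ee

Collect the states of all in-degrees in a vector $X=(\zeta_a)$, and put
\begin{gather*}
F(X)_a=\zeta_a^2+\eta_0+i\Delta,\qquad B_a=Ka,\\
s(X)=\sum_a p_aH(\zeta_a),\qquad r(X)=\frac1\pi\sum_a p_a\Im\zeta_a .
\end{gather*}
The mean-field equations~\cite{Chandra,BML} are then
\be
\dot X(b)=F(X(b))+B\int c(b,b')\,b'\,s(X(b'))\,\nu(db'). \label{eq:mf}
\ee
By~\eqref{eq:marg}, for every $c$ the states which do not depend on $b$ obey the \emph{neutral equation}
\be
\dot X=F(X)+B\,s(X). \label{eq:neutral}
\ee
Thus (out,out) assortativity never moves a solution of~\eqref{eq:neutral}, in agreement with~\cite{BML}. Our concern is with the other solutions of~\eqref{eq:mf}.

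\subsection{Degree clusters}
Partition the out-degrees into measurable clusters $\mathcal C_j$ with masses $m_j=\nu(\mathcal C_j)>0$, and let $c$ be constant on each $\mathcal C_j\times\mathcal C_l$. Two states $\zeta,\tilde\zeta$ with the same cluster and in-degree receive the same input, and so
\[
\frac{d}{dt}\log\frac{|\zeta-\tilde\zeta|^2}{\Im\zeta\,\Im\tilde\zeta}
=-\frac{\Delta}{\Im\zeta}-\frac{\Delta}{\Im\tilde\zeta}.
\]
On bounded trajectories, differences within a cluster therefore decay exponentially. States which are constant on each cluster satisfy
\be
\dot X_j=F(X_j)+B\sum_l S_{jl}\,s(X_l),\qquad R=\sum_j m_j\,r(X_j). \label{eq:cluster}
\ee
Here $S_{jl}=\int_{\mathcal C_l}c(b,b')b'\nu(db')$ for $b\in\mathcal C_j$, and $R$ is the mean firing rate. The matrix $S$ is stochastic: it is non-negative and its rows sum to one.

\section{Network assembly}
\label{sec:assembly}

We now go in the opposite direction, from $(S,m)$ to $c$. Fix any finite partition of the out-degree axis into intervals, which we call bins. We say that $c$ is \emph{hidden} if its (out,out) Pearson coefficient is zero, and the fraction of edges from any bin to any bin is the same as for $c\equiv1$.

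\begin{lemma}\label{lem:assembly}
There is $\delta_0\in(0,1)$, depending only on $\nu$ and the bins, with the following property. Let $S$ be a stochastic matrix of any size, and $m$ a positive probability row vector, such that
\be
|(mS)_l-m_l|<\delta_0\,m_l\quad\text{for all }l. \label{eq:adm}
\ee
Then~\eqref{eq:cluster} are the cluster equations of a hidden (out,out) assortativity.
\end{lemma}

\begin{proof}
Let $\mathcal V\subset L^2(\nu)$ be spanned by $b^2$ and the functions $b\,1_{\mathcal B}(b)$, where $\mathcal B$ is a bin. Note that $b\in\mathcal V$. An element of $\mathcal V$ equals $1$ at only finitely many points, so $1\notin\mathcal V$. Let $u_0$ be the component of $1$ orthogonal to $\mathcal V$. It is bounded on the support of $\nu$, and $\int u_0\,d\nu=\|u_0\|^2>0$. The function $u_1=1-u_0/\|u_0\|^2$ satisfies
\[
\int u_1\,d\nu=0,\qquad \int u_1u\,d\nu=\int u\,d\nu\quad(u\in\mathcal V).
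\]
Put $\delta_0=1/(2+\sup|u_1|)$ and $\hat m=mS$. By~\eqref{eq:adm} the functions $m_l+(\hat m_l-m_l)u_1$ are non-negative, and they sum to one.

The theorem of Dvoretzky, Wald and Wolfowitz~\cite{DWW} states that, for an atomless measure, a finite partition of unity can be replaced by the indicators of a measurable partition without changing its integrals against finitely many given integrable functions. We obtain clusters with
\[
\nu(\mathcal C_l)=m_l,\qquad \int_{\mathcal C_l}u\,d\nu=\hat m_l\int u\,d\nu\quad(u\in\mathcal V).
\]
Define $c=S_{jl}/\hat m_l$ on $\mathcal C_j\times\mathcal C_l$. Taking $u=b$ shows that the cluster matrix is $S$, and gives the first condition in~\eqref{eq:marg}. The second is the identity $\sum_jm_jS_{jl}=\hat m_l$.

Finally, $\int c(b,b')u(b')\nu(db')=\int u\,d\nu$ for all $u\in\mathcal V$ and all $b$. So, given the receiver's out-degree, both the mean of the sender's out-degree and the probability that it lies in a given bin have their neutral values. Hence $c$ is hidden.
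\end{proof}

We call $(S,m)$ \emph{admissible} if~\eqref{eq:adm} holds. This is an open condition. It holds for the neutral network, viewed as a single cluster, and for any doubly stochastic $S$ with equal masses.

\section{Implementation in phase equations}
\label{sec:imple}

A compact invariant $C^1$ manifold without boundary is \emph{normally attracting} if, for some $\beta>\beta'\geq0$, the linearised dynamics is $O(e^{-\beta t})$ on its normal bundle for $t\geq 0$, and $O(e^{\beta'|t|})$ on its tangent bundle for all $t$. We use two facts, which hold for flows and for diffeomorphisms.
\begin{enumerate}
\item[(F1)] Such a manifold attracts a neighbourhood of itself. After a $C^1$-small perturbation there is a unique invariant manifold $C^1$-close to it. This is again normally attracting, and it tends to the original in $C^1$ as the perturbation tends to zero~\cite{Fenichel}, \cite[Theorem 4.1]{HPS}.
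\item[(F2)] If $\mathcal M_1$ is normally attracting, and $\mathcal M_2$ is normally attracting within $\mathcal M_1$, then $\mathcal M_2$ is normally attracting. Indeed, the linearisation on its normal bundle is block triangular, so any rate below $\min(\beta_1,\beta_2)$ is valid there, while the tangential rate is at most $\min(\beta_1',\beta_2')$.
\end{enumerate}

Let $\T=\R/2\pi\mathbb Z$, and let $\Gamma(\psi)=\sum_n\Gamma_ne^{in\psi}$ be a smooth real function on $\T$. Consider
\be
\dot\phi_\alpha=\sum_{\alpha'}Q_{\alpha\alpha'}\,\Gamma(\phi_{\alpha'}-\phi_\alpha),\qquad Q_{\alpha\alpha'}\geq0. \label{eq:phase}
\ee
The differences $\phi_\alpha-\phi_0$ from a reference oscillator satisfy a closed system. We show that this system can do anything, even though $\Gamma$ is fixed and the weights have one sign.

\begin{proposition}\label{prop:phase}
Suppose $\Gamma_1\neq0$. Let $f$ be a $C^1$ vector field on $\T^d$, let $g:\T^d\to\R$ be continuous, and let $\delta>0$. Then there is a finite matrix $Q\geq0$ for which the system of phase differences has a normally attracting torus with these properties:
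\begin{enumerate}
\item it is a $C^1$ graph over $d$ of the differences, $x=(x_1,\dots,x_d)$;
\item on it, $\dot x$ is at $C^1$ distance less than $\delta$ from $f(x)$;
\item on it, two further differences $x_\pm$ satisfy $|x_\pm\mp g(x)|<\delta$ in $\T$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $f$ and $g$ are smooth. Call a $C^1$ vector field, on a torus whose coordinates include $x$ and $x_\pm$, \emph{good} if it has an invariant torus as in the statement. By (F1), being good is a $C^1$-open property. By (F2), a field is good if it has a normally attracting graph, over coordinates including $x$ and $x_\pm$, on which the induced field is good.

\emph{Step 1: the outputs.} The field
\[
\dot x=f(x),\qquad \dot x_\pm=\pm Dg(x)f(x)-\Lambda_1\sin(x_\pm\mp g(x))
\]
leaves the graph $x_\pm=\pm g(x)$ invariant, with normal rate $\Lambda_1$. It is therefore good for large $\Lambda_1$. Write it as $\dot y=\tilde f(y)$, with $y\in\T^D$ and $D=d+2$.

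\emph{Step 2: sinusoidal coupling.} We claim that, for some complex matrix $C$, the phase differences of
\be
\dot\vartheta_j=\sum_l\Im\big(C_{jl}\,e^{i(\vartheta_l-\vartheta_j)}\big) \label{eq:KS}
\ee
obey a good field. For $w\in\C^D$ with $\sum|w_j|<1$, let
\[
\Pi_w(y)=1+\sum_jw_je^{iy_j},\qquad E_w=\frac{\Pi_w}{|\Pi_w|}=\Pi_w^{1/2}\,\overline{\Pi}_w^{\,-1/2}.
\]
The map $w\mapsto E_w$ is smooth into $C^1(\T^D,\C)$. The closed complex span of the $E_w$ thus contains every derivative $\partial_w^{\mathbf n}\partial_{\bar w}^{\mathbf n'}E_w$ at $w=0$. No Taylor coefficient of $(1+t)^{\pm1/2}$ vanishes, so this derivative is a non-zero multiple of $e^{i(\mathbf n-\mathbf n')\cdot y}$. The span is therefore dense. (Differentiating with respect to the weights is a device from neural network approximation~\cite{LLPS}.)

Choose finitely many $w^{(l)}$ and $c_{jl}\in\C$ such that $\sum_lc_{jl}E_{w^{(l)}}$ is $C^1$-close to $i\tilde f_j(y)e^{iy_j}$ for each $j$, and consider
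\[
\dot y_j=\Im\Big(e^{-iy_j}\sum_lc_{jl}e^{i\xi_l}\Big),\qquad
\dot\xi_l=\Lambda_2\Im\big(e^{-i\xi_l}\,\Pi_{w^{(l)}}(y)\big).
\]
These are the difference equations of a system~\eqref{eq:KS} in which the reference oscillator receives no input. Divide the field by $\Lambda_2$ and let $\Lambda_2\to\infty$. In the limit, $e^{i\xi_l}=E_{w^{(l)}}(y)$ is a graph of fixed points with normal eigenvalues $-|\Pi_{w^{(l)}}(y)|<0$. By (F1), for large $\Lambda_2$ there is a normally attracting graph $C^1$-close to it. The field induced there, in the original time, is as close as we like to $\tilde f$ in $C^1$. This proves the claim.

\emph{Step 3: non-negative weights.} We replace each oscillator of~\eqref{eq:KS} by a ring in a twisted state~\cite{WSG}, and combine the resulting shifted copies of $\Gamma$, in the spirit of synchronisation engineering~\cite{KRKH}. Let
\[
W_{jl}(\beta)=W_0+\Im\big(C_{jl}e^{-i\beta}/\Gamma_1\big),
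\]
with one constant $W_0$ large enough that all $W_{jl}\geq0$. Then
\be
\frac1{2\pi}\int_0^{2\pi}W_{jl}(\beta)\,\Gamma(\psi+\beta)\,d\beta=W_0\Gamma_0+\Im(C_{jl}e^{i\psi}). \label{eq:conv}
\ee
Let $L$ be a large prime and put $\beta_u=2\pi u/L$. Since $\Gamma'>0$ on an interval, there is $u_0\in\{1,\dots,L-1\}$ with $\Gamma'(\beta_{u_0})>0$. For $u\in\mathbb Z/L\mathbb Z$ let
\[
\dot\phi_{j,u}=\Lambda_3\Gamma(\phi_{j,u+u_0}-\phi_{j,u})
+\frac1L\sum_{l,u'}W_{jl}(\beta_{u'})\,\Gamma(\phi_{l,u+u'}-\phi_{j,u}).
\]
This has the form~\eqref{eq:phase}. The torus $\phi_{j,u}=\vartheta_j+\beta_u$ is invariant, and on it the sums over $u'$ are Riemann sums for~\eqref{eq:conv}. Apart from a constant common to all $j$, the equations for the $\vartheta_j$ do not involve $\Lambda_3$, and they tend to~\eqref{eq:KS} in $C^1$ as $L\to\infty$. Fix $L$ so that their differences obey a good field.

The normal space to this torus consists of vectors with zero sum on each ring. The linearisation is $\Lambda_3\Gamma'(\beta_{u_0})(\Sigma-I)+O(1)$, where $\Sigma$ shifts each ring by $u_0$. The matrix $\Sigma$ is orthogonal and, since $L$ is prime, it fixes no non-zero normal vector. The normal contraction rate therefore tends to infinity with $\Lambda_3$, while the tangential rates do not change. For large $\Lambda_3$ the torus is normally attracting, and the differences from $\phi_{0,0}$ obey a good field.
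\end{proof}

\section{Results}
\label{sec:res}

In Secs.~\ref{sec:osc} and~\ref{sec:fp} the parameters $\eta_0,\Delta,K,q$, the degree distributions and the bins are fixed. Only $c$ is varied.

\subsection{Oscillating networks}
\label{sec:osc}

By a \emph{rhythm} we mean an admissible pair $(S^0,m^0)$ together with a hyperbolic stable periodic orbit of~\eqref{eq:cluster}. The simplest example is such an orbit of the neutral equation. Write the orbit as $U(\phi)$, with $\phi\in\T$ and $\dot\phi=\omega>0$. Let $R_0(\phi)$ be the mean firing rate along it, and $Z(\phi)$ the gradient of the asymptotic phase. Its phase interaction function is
\be
\Gamma(\psi)=\frac1{2\pi}\int_0^{2\pi}\sum_{j,l}\big(Z_j(\phi)\cdot B\big)S^0_{jl}\big[s(U_l(\phi+\psi))-s(U_l(\phi))\big]d\phi . \label{eq:Gamma}
\ee
The rhythm is \emph{non-degenerate} if $\Gamma_1\neq0$.

\begin{theorem}\label{thm:rhythm}
Suppose that there is a non-degenerate rhythm. Let $d\geq1$, let $f$ be a $C^1$ vector field on $\T^d$, let $g:\T^d\to\R$ be continuous, and let $\delta>0$. Then there are $\varepsilon\in(0,\delta)$ and a hidden (out,out) assortativity whose cluster equations have a normally attracting torus, with coordinates $(\phi,x)\in\T\times\T^d$, on which
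\be
\dot\phi=\omega+e_0(\phi,x),\qquad \dot x=\varepsilon\big[f(x)+e_1(\phi,x)\big], \label{eq:realise}
\ee
where $\|e_0\|_{C^1},\|e_1\|_{C^1}<\delta$. On this torus
\be
\Big|R-\tfrac12R_0\big(\phi+g(x)\big)-\tfrac12R_0\big(\phi-g(x)\big)\Big|<\delta, \label{eq:rate}
\ee
and the state of every cluster is within $\delta$ of one of the curves $U_j$.
\end{theorem}

By~\eqref{eq:rate}, the fundamental harmonic of the firing rate is multiplied by $\cos g(x)$. This is an arbitrary continuous function of $x$ with values in $[-1,1]$. The size of the modulation does not shrink with $\delta$ or with the complexity of $f$.

\begin{proof}
Apply Proposition~\ref{prop:phase} to~\eqref{eq:Gamma}, with a tolerance much smaller than $\delta$. This gives a matrix $Q$, of size $M$ say. Let $\mathsf V$ be the vector field~\eqref{eq:phase} on $\T^M$. Choose a positive probability vector $m$ which gives mass nearly $1/2$ to each of the two oscillators corresponding to $x_\pm$. Put
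\[
S=\big[I+\varepsilon\big(Q-\operatorname{diag}(Q\mathbf 1)\big)\big]\otimes S^0,
\]
with masses $m\otimes m^0$. For small $\varepsilon\geq0$ the matrix $S$ is stochastic. The pair is admissible at $\varepsilon=0$, and hence for small $\varepsilon$. By Lemma~\ref{lem:assembly} it comes from a hidden assortativity.

Equations~\eqref{eq:cluster} now describe $M$ weakly coupled copies of the rhythm. Cluster $j$ of copy $\alpha$ receives the additional term
\[
\varepsilon B\sum_{\alpha',l}Q_{\alpha\alpha'}S^0_{jl}\big[s(X_{\alpha',l})-s(X_{\alpha,l})\big].
\]
We apply the phase reduction theorem~\cite[Ch.~9]{HI}. The product of the $M$ orbits persists as a normally attracting torus, with any prescribed finite smoothness jointly in the phases and $\varepsilon$. All unperturbed frequencies are equal, so one averaging step, with no small divisors, gives coordinates $\Phi=(\phi_\alpha)$ on this torus in which
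\be
\dot\Phi=\omega\mathbf 1+\varepsilon\mathsf V(\Phi)+\varepsilon^2\mathsf E(\Phi,\varepsilon). \label{eq:avg}
\ee
Here $\mathsf E$ is bounded in $C^1$, and copy $\alpha$ has state $U(\phi_\alpha)+O(\varepsilon)$.

Let $\mathcal T_0\subset\T^M$ be the set of points whose differences lie on the torus of Proposition~\ref{prop:phase}. It is a graph over $(\phi_0,x)$, and is normally attracting for $\mathsf V$. Put $T=2\pi\lfloor1/\varepsilon\rfloor/\omega$, so that $\omega T\in2\pi\mathbb Z$. Apply Gronwall's inequality to $\Phi-\omega t\mathbf 1$ and to its derivative with respect to the initial condition. This shows that the time-$T$ map of~\eqref{eq:avg} is $O(\varepsilon)$-close in $C^1$ to the time-$2\pi/\omega$ map of $\mathsf V$.

By (F1), the time-$T$ map has a normally attracting torus $\mathcal T_\varepsilon$, which tends to $\mathcal T_0$ in $C^1$. The flow commutes with this map. For small $|t|$ it carries $\mathcal T_\varepsilon$ to a nearby torus invariant under the map, and so by uniqueness to itself. Thus $\mathcal T_\varepsilon$ is invariant under the flow. By (F2) it is normally attracting for~\eqref{eq:cluster}.

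Use $\phi=\phi_0$ and $x$ as coordinates on $\mathcal T_\varepsilon$. Substituting its graph into~\eqref{eq:avg} gives~\eqref{eq:realise} for small $\varepsilon$. Finally, $R=\sum_\alpha m_\alpha R_0(\phi_\alpha)+O(\varepsilon)$, which gives~\eqref{eq:rate}.
\end{proof}

\begin{corollary}\label{cor:chaos}
Suppose that there is a non-degenerate rhythm. Then hidden (out,out) assortativity can produce arbitrarily many coexisting stable periodic orbits. It can also produce an attracting set on which every orbit has a positive Lyapunov exponent.
\end{corollary}

\begin{proof}
Choose a smooth $f$ with many hyperbolic sinks, or with a uniformly hyperbolic chaotic attractor. By~\eqref{eq:realise}, the $\lfloor1/\varepsilon\rfloor$th iterate of the return map to $\phi=0$ is $O(\delta)$-close in $C^1$ to the time-$2\pi/\omega$ map of $f$. Sinks, trapping regions and expanding invariant cone fields persist under such perturbations.
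\end{proof}

\subsection{Networks at a fixed point}
\label{sec:fp}

Let $X^*=(\zeta_a)$ be a fixed point of~\eqref{eq:neutral}, so that
\be
\zeta_a^2=-\big(\eta_0+Ka\,s(X^*)+i\Delta\big). \label{eq:fp}
\ee
The $\zeta_a$ are distinct, and $\Re\zeta_a\,\Im\zeta_a=-\Delta/2$. Thus $\Re\zeta_a<0$, and $\Re h'(\zeta_a)<0$ by~\eqref{eq:H}. The real Jacobian $J=DF(X^*)$ has eigenvalues $2\zeta_a$ and $2\bar\zeta_a$. The linear response of $s$ to an input proportional to $e^{\lambda t}$ is
\be
G(\lambda)=Ds\,(\lambda-J)^{-1}B
=K\sum_ap_a\,a\left[\frac{h'(\zeta_a)}{\lambda-2\zeta_a}+\frac{\overline{h'(\zeta_a)}}{\lambda-2\bar\zeta_a}\right]. \label{eq:G}
\ee
This rational function has a simple zero at infinity and no poles in $\Re\lambda\geq0$. We define the \emph{peak gain}
\[
\gamma=\max_{\omega\in\R}|G(i\omega)|.
\]
We will assume that the curve $G(i\omega)$ does not retrace itself:
\begin{enumerate}
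\item[(N)] only finitely many pairs of real numbers $\omega\neq\omega'$ satisfy $G(i\omega)=G(i\omega')$.
\end{enumerate}
Proposition~\ref{prop:generic} below shows that (N) holds for almost all parameter values.

\begin{theorem}\label{thm:threshold}
Let $X^*$ be a linearly stable fixed point of the neutral equation.
\begin{enumerate}
\item[(a)] If $\gamma<1$, there are $\delta,\beta,C>0$ such that, for every (out,out) assortativity, each solution of~\eqref{eq:mf} with $\sup_b|X(b,0)-X^*|<\delta$ satisfies
\[
\sup_b|X(b,t)-X^*|\leq Ce^{-\beta t}\sup_b|X(b,0)-X^*|\qquad(t\geq0).
\]
\item[(b)] If $\gamma>1$ and {\rm (N)} holds, then every neighbourhood of $X^*$ contains all the cluster states of a non-degenerate rhythm with non-constant $R_0$. Consequently the conclusions of Theorem~\ref{thm:rhythm} and Corollary~\ref{cor:chaos} hold with all cluster states in that neighbourhood.
\end{enumerate}
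\end{theorem}

Part (a) is a small-gain argument. Its role is to show that the threshold in (b) cannot be lowered.

\begin{proof}[Proof of (a)]
The integral operator $\mathsf S$ in~\eqref{eq:mf} has norm one on bounded functions. The linearisation is $\mathsf L=J+B\,\mathsf S\,Ds$, and
\[
(\lambda-\mathsf L)^{-1}=(\lambda-J)^{-1}+(\lambda-J)^{-1}B\,\mathsf S\big(1-G(\lambda)\mathsf S\big)^{-1}Ds\,(\lambda-J)^{-1}.
\]
For small $\beta>0$ the half-plane $\Re\lambda\geq-\beta$ contains no eigenvalue of $J$, and $\sup|G|<1$ there. The resolvent is then bounded on this half-plane, uniformly in $c$. So is $\|\mathsf L\|$. Integrating the resolvent round a fixed contour gives $\|e^{t\mathsf L}\|\leq Ce^{-\beta t}$. The nonlinear terms are quadratically small, uniformly in $c$, and the claim follows by variation of constants, after adjusting $C$ and $\beta$.
\end{proof}

\begin{proof}[Proof of (b)]
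We design a supercritical Hopf bifurcation. For every stochastic $S$, the state $X_j\equiv X^*$ is a fixed point of~\eqref{eq:cluster}. As in master stability analysis~\cite{PC,FM}, triangularising $S$ shows that its characteristic polynomial is
\be
\prod_{\mu\in\operatorname{spec}S}\det(\lambda-J)\,\big(1-\mu G(\lambda)\big). \label{eq:char}
\ee
Call $\mu\in\C$ \emph{stable} if $\mu G(\lambda)\neq1$ whenever $\Re\lambda\geq0$. The stable numbers form an open set. It contains $1$ by hypothesis, and the disc $|\mu|<1/\gamma$ by the maximum principle.

\emph{Step 1: the quadratic response.} Drive one cluster with the input $s(X^*)+u(t)$, where $u$ is small and periodic. The deviations $\xi_a$ from $\zeta_a$ satisfy
\[
\dot\xi_a=2\zeta_a\xi_a+\xi_a^2+Kau,
\]
and this has a unique small periodic solution. The resulting deviation of $s$ has an expansion $Gu+G_2(u,u)+G_3(u,u,u)+\cdots$ in symmetric multilinear forms. On exponentials $e^{\lambda_1t},\dots,e^{\lambda_nt}$, the form $G_n$ multiplies their product by a number $G_n(\lambda_1,\dots,\lambda_n)$. Solving to second order gives
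\[
G_2(\lambda_1,\lambda_2)=\sum_a\frac{K^2p_aa^2}{(\lambda_1-2\zeta_a)(\lambda_2-2\zeta_a)}
\left[\frac{h'(\zeta_a)}{\lambda_1+\lambda_2-2\zeta_a}+\frac{h''(\zeta_a)}2\right]+\cdots,
\]
where the dots denote the same sum with $\zeta_a$, $h'(\zeta_a)$ and $h''(\zeta_a)$ conjugated.

The $\zeta_a$ are distinct points of the hyperbola $\Re\zeta\,\Im\zeta=-\Delta/2$ in the second quadrant. So the numbers $\zeta_a$, $2\zeta_a$, $-2\zeta_a$ and their conjugates are all different. Since $h'(\zeta_a)\neq0$, the function $G_2(\lambda,\lambda)$ has a pole at $\zeta_a$, and $G_2(2\lambda,-\lambda)$ has one at $2\zeta_a$. Each of these rational functions therefore has only finitely many zeros.

\emph{Step 2: the frequency.} The set $\Omega=G(\{\Re\lambda\geq0\})\cup\{0\}$ is compact. The image of the open half-plane is open, and since $\gamma>\sqrt\gamma$ it contains a disc whose points have modulus greater than $\sqrt\gamma$. On each ray from the origin through this disc, take the farthest point of $\Omega$. It is not interior to $\Omega$, so all its preimages in $\Re\lambda\geq0$ are on the imaginary axis.

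These points have infinitely many different arguments. Hence
\[
\frac{d}{d\omega}\arg G(i\omega)=\Re\frac{G'(i\omega)}{G(i\omega)}
\]
is a non-zero rational function of $\omega$. Using this, (N) and Step~1, we discard finitely many rays and obtain $\omega\neq0$ such that $\mu=1/G(i\omega)$ has the following properties.
\begin{enumerate}
\item[(i)] $|\mu|^2<1/\gamma<1$, and $t\mu$ is stable for $0\leq t<1$.
\item[(ii)] The only root of $\mu G(\lambda)=1$ in $\Re\lambda\geq0$ is $i\omega$, and $\Re\big(\mu G'(i\omega)\big)\neq0$. In particular the root is simple, and $\mu$ is not real.
\item[(iii)] $G_2(i\omega,i\omega)\,G_2(2i\omega,-i\omega)\neq0$.
\end{enumerate}
By conjugating we may take $\omega>0$. From now on $\lambda=i\omega$.

\emph{Step 3: the connectivity.} We use two rings, each with $L=2L_0+1$ clusters, where $L_0\geq2$. Let $\mathbf e_n$ be the Fourier vector with entries $e^{2\pi inu/L}$, for $|n|\leq L_0$. Let $\mathbf x=(1,2)^T$, and let $\mathbf y\in\C^2$ satisfy $\mathbf y^T\mathbf x=1$. Define $S$ on $\C^2\otimes\C^L$ by letting it act on $\C^2\otimes\mathbf e_n$ as the matrix $T_n$, where $T_{-n}=\overline{T_n}$ and
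\begin{align*}
T_0&=I+C\tau\begin{pmatrix}-1&1\\1&-1\end{pmatrix},&
T_1&=\sigma\mu\big[I-\tau(I-\mathbf x\mathbf y^T)\big],\\
T_2&=\kappa I,&
T_n&=\mu^nI\quad(3\leq n\leq L_0).
\end{align*}
Here $\kappa$ is near $\mu^2$, $\tau>0$ is small, and $\sigma$ is a real bifurcation parameter near $1$. The constants will be chosen in the order $L_0,\kappa,\mathbf y,C,\tau$.

The entries of $S$ are the real numbers $L^{-1}\sum_n(T_n)_{\alpha\alpha'}e^{2\pi in(u-u')/L}$, and its row and column sums are one. At $(\kappa,\tau,\sigma)=(\mu^2,0,1)$ the entries within a ring are $L^{-1}$ times values of a truncated Poisson kernel,
\[
1+2\Re\sum_{n=1}^{L_0}\mu^ne^{in\beta}\ \geq\ \frac{1-|\mu|}{1+|\mu|}-\frac{2|\mu|^{L_0+1}}{1-|\mu|}.
\]
Fix $L_0$ so that this is positive. These entries then stay positive for nearby parameters. The entries between the rings have the form
\[
\frac{\tau}{L}\big[C+2\Re(\sigma\mu\,\mathbf x_\alpha\mathbf y_{\alpha'}e^{i\beta})\big],
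\]
and are positive for large $C$. So $S$ is doubly stochastic, and is admissible with equal masses.

At $\sigma=1$ the eigenvalues of $S$ are $1$ and $1-2C\tau$, together with $\mu$, $(1-\tau)\mu$, $\kappa$, $\mu^n$ $(n\geq3)$ and their conjugates. For $\kappa$ near $\mu^2$ and small $\tau>0$, all are stable by (i), except for the simple eigenvalues $\mu$ and $\bar\mu$. By~\eqref{eq:char} and (ii), the fixed point then has a simple pair $\pm i\omega$, and its other eigenvalues have negative real part. As $\sigma$ varies, the eigenvalue at $i\omega$ moves with velocity
\be
\lambda'=-\frac{1}{\mu G'(\lambda)},\qquad \Re\lambda'\neq0. \label{eq:speed}
\ee

\emph{Step 4: the direction of bifurcation.} By the Hopf theorem~\cite{HKW} there is a branch of periodic orbits with small amplitude $\varrho$, frequency $\tilde\omega=\omega+O(\varrho^2)$ and $\sigma=1+\sigma_2\varrho^2+o(\varrho^2)$. They are hyperbolic and stable if $\sigma_2\Re\lambda'>0$.

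The right and left eigenvectors of $S$ for $\sigma\mu$ are $\mathbf v=\mathbf x\otimes\mathbf e_1$ and $\mathbf w=L^{-1}\mathbf y\otimes\mathbf e_{-1}$, with $\mathbf w^T\mathbf v=1$. On a periodic orbit the vector of input deviations satisfies
\[
u=S\big[Gu+G_2(u,u)+G_3(u,u,u)+\cdots\big].
\]
Normalise $\varrho$ so that $\mathbf w^T$ applied to the first Fourier coefficient of $u$ equals $\varrho$. Then
\[
u=2\varrho\Re(\mathbf ve^{i\tilde\omega t})+\varrho^2\big[\mathbf u_0+2\Re(\mathbf u_2e^{2i\tilde\omega t})\big]+O(\varrho^3).
\]
With products of vectors taken componentwise, and $S$ evaluated at $\sigma=1$,
\begin{align*}
\mathbf u_0&=2G_2(\lambda,-\lambda)\,\big(I-G(0)S\big)^{-1}S\,|\mathbf v|^2,\\
\mathbf u_2&=G_2(\lambda,\lambda)\,\big(I-G(2\lambda)S\big)^{-1}S\,\mathbf v^2.
\end{align*}
By (ii) and the stability of the other eigenvalues, both inverses exist, also at $\tau=0$. Applying $\mathbf w^T$ to the first harmonic gives $1-\sigma\mu G(i\tilde\omega)=\mu\ell\varrho^2+o(\varrho^2)$, where
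\[
\ell=\mathbf w^T\big[3G_3(\lambda,\lambda,-\lambda)|\mathbf v|^2\mathbf v+2G_2(\lambda,0)\mathbf v\mathbf u_0+2G_2(2\lambda,-\lambda)\bar{\mathbf v}\mathbf u_2\big].
\]
Expand the left-hand side, multiply by $-\lambda'$ and take real parts. The result is
\be
\sigma_2\Re\lambda'=\Re\big(\ell/G'(\lambda)\big). \label{eq:direction}
\ee

Now $|\mathbf v|^2=\mathbf x^2\otimes\mathbf e_0$ and $\mathbf v^2=\mathbf x^2\otimes\mathbf e_2$. Hence $\ell\to(\mathbf y_1+8\mathbf y_2)\ell_0$ as $\tau\to0$, where
\[
\ell_0=3G_3(\lambda,\lambda,-\lambda)+\frac{4G_2(\lambda,0)G_2(\lambda,-\lambda)}{1-G(0)}
+\frac{2\kappa\,G_2(2\lambda,-\lambda)G_2(\lambda,\lambda)}{1-\kappa G(2\lambda)}.
\]
By (iii), $\ell_0$ vanishes for at most one value of $\kappa$. Choose $\kappa$ near $\mu^2$ with $\ell_0\neq0$. The only constraint on $\mathbf y$ is $\mathbf y_1+2\mathbf y_2=1$, so we can also require that $\mathbf y_1+8\mathbf y_2=G'(\lambda)/\ell_0$. Then~\eqref{eq:direction} tends to $1$ as $\tau\to0$. Fixing a small $\tau>0$, we obtain rhythms arbitrarily near $X^*$.

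\emph{Step 5: non-degeneracy.} Let $\mathbf q$ and $\mathbf p$ be right and left eigenvectors for the eigenvalue $i\omega$ of the linearisation at the bifurcation, with $\mathbf p^T\mathbf q=1$. Scale them so that the orbit is $X^*+2\varrho\Re(\mathbf qe^{i\phi})+O(\varrho^2)$.

The function $Z/\|Z\|_\infty$ is a periodic solution of the adjoint variational equation. Take any sequence $\varrho\to0$. Along a subsequence this function converges uniformly to a non-zero periodic solution of the adjoint equation at the fixed point. Since $\pm i\omega$ are the only eigenvalues on the imaginary axis, the limit is $2\Re(z_0\mathbf pe^{-i\phi})$ for some $z_0\neq0$. By~\eqref{eq:Gamma},
\[
\frac{\Gamma_1}{\varrho\|Z\|_\infty}\ \longrightarrow\ z_0\,\mathbf p^T(S\otimes B\,Ds)\,\mathbf q .
\]
The factor multiplying $z_0$ is the derivative of the eigenvalue $i\omega$ with respect to a scaling of the coupling term in the linearisation. By~\eqref{eq:char} it equals the non-zero number $\lambda'$ in~\eqref{eq:speed}. Hence $\Gamma_1\neq0$ for all small $\varrho>0$.

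It remains to make $R_0$ non-constant. The linear response of the firing rate $r$ is
\[
\frac{2K}{\pi}\sum_a\frac{p_a\,a\Im\zeta_a}{(\lambda-2\zeta_a)(\lambda-2\bar\zeta_a)}.
\]
Every denominator has imaginary part $-4\omega\Re\zeta_a>0$, so the sum is non-zero. No entry of $\mathbf v$ vanishes, so each cluster has a non-constant firing rate for small $\varrho$. The mass vectors for which $R_0$ is constant thus lie in a proper linear subspace. The masses do not affect the orbit or $\Gamma$, and admissibility is an open condition, so a small change of masses completes the proof.
\end{proof}

Step 5 applies equally, with $S=\mu=1$, to a supercritical Hopf bifurcation of the neutral equation at a simple pair of eigenvalues. Along the branch of orbits created there, $\Gamma_1$ is analytic in $\eta_0$ for as long as the orbits remain hyperbolic and stable. Theorem~\ref{thm:rhythm} therefore applies on this part of the branch, except possibly at isolated values of $\eta_0$. A branch of this kind was found numerically for $K=-3$ in~\cite{BML}.

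\subsection{Excitatory and inhibitory coupling}

We now check that the hypotheses of Theorem~\ref{thm:threshold} are met, for either sign of $K$ and for every pair of degree distributions allowed in Sec.~\ref{sec:model}. Write~\eqref{eq:G} as $G=K\sum_ap_aa\,\chi_a$, where, with $\zeta_a=v+i\rho$,
\be
\chi_a(\lambda)=\frac{H_v\lambda+\Xi}{(\lambda-2\zeta_a)(\lambda-2\bar\zeta_a)},\qquad \Xi=2(\rho H_\rho-vH_v). \label{eq:chi}
\ee

\begin{proposition}\label{prop:generic}
For each $\Delta>0$ and almost every $(\eta_0,K)\in\R^2$, every fixed point of the neutral equation satisfies {\rm (N)}.
\end{proposition}

\begin{proof}
We first show that (N) holds if $G(\lambda)$ and $G(-\lambda)$ have no common finite zero. Suppose that (N) fails. Since $G(-i\omega)=\overline{G(i\omega)}$, the algebraic set
\[
\{(\lambda,\tilde\lambda):\ G(\lambda)=G(\tilde\lambda),\ G(-\lambda)=G(-\tilde\lambda)\}
\]
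in the product of two Riemann spheres has infinitely many points off the diagonal. It therefore contains an irreducible curve other than the diagonal. As $G$ is not constant, this curve projects onto the first sphere, and so contains a point $(\infty,\tilde\lambda)$. Then $G(\pm\tilde\lambda)=0$, and so $\tilde\lambda=\infty$. But $G$ is injective near $\infty$, so the curve agrees with the diagonal near this point, a contradiction.

Put $Y=Ks(X^*)$, and use~\eqref{eq:fp} to regard the $\zeta_a$ as real-analytic functions of $(\eta_0,Y)\in\R^2$. Let $\mathsf N$ be the numerator of $\sum p_aa\chi_a$ over the product of the denominators in~\eqref{eq:chi}. Its leading coefficient $\sum p_aaH_v(\zeta_a)$ never vanishes. The resultant of $\mathsf N(\lambda)$ and $\mathsf N(-\lambda)$ is analytic in $(\eta_0,Y)$, and we claim that it is not identically zero.

At $Y=0$ all the $\zeta_a$ have one value $\zeta$. The roots of $\mathsf N$ are then the real number $-\Xi/H_v$ and copies of $2\zeta$ and $2\bar\zeta$. The latter are non-real with negative real part. If $\Xi\neq0$, no two roots (equal or not) sum to zero. Now $\Xi/(4|\zeta|^2)=dH(\zeta)/d\eta_0$. This is not identically zero, because $H(\zeta)<\max P$ and $H(\zeta)\to\max P$ as $\eta_0\to\infty$. This proves the claim.

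The resultant thus vanishes only on a null set. The image of that set under the smooth map $(\eta_0,Y)\mapsto\big(\eta_0,Y/\sum_ap_aH(\zeta_a)\big)$ is also null, and it contains every $(\eta_0,K)$, $K\ne0$, for which (N) fails.
\end{proof}

\begin{proposition}\label{prop:example}
For each $\eta_0>0$ there are $\epsilon_0,C_1,C_2>0$ such that, if $0<|K|<\epsilon_0$ and $0<\Delta<\epsilon_0$, the neutral equation has a linearly stable fixed point with
\[
C_1|K|/\Delta\leq\gamma\leq C_2|K|/\Delta .
\]
\end{proposition}

\begin{proof}
A fixed point exists by~\eqref{eq:fp} and the intermediate value theorem, since $0<s<\max P$. For small $\epsilon_0$ each $\zeta_a=v+i\rho$ is close to $i\sqrt{\eta_0}$, with $v=-\Delta/(2\rho)$. Since $H$ is even in $v$ we have $H_v=O(|v|)$, and by~\eqref{eq:H} $\Xi$ is close to a positive constant. From~\eqref{eq:chi},
\[
\Im\chi_a(i\omega)=\frac{\omega\big[H_v\,(4|\zeta_a|^2-\omega^2)+4v\,\Xi\big]}{(4|\zeta_a|^2-\omega^2)^2+16\omega^2v^2}.
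\]
For $\omega$ in a small fixed interval around $2\sqrt{\eta_0}$ this is negative for every $a$, so $G(i\omega)$ is not real. For all other $\omega\geq0$ we have $|G(i\omega)|=O(|K|)<1$. The curve $G(i\omega)$ thus avoids $[1,\infty)$. By the argument principle $G\neq1$ in $\Re\lambda\geq0$, and the fixed point is stable.

At $\omega=2|\zeta_a|$ we have $|\Im\chi_a|=\Xi/(4\omega|v|)$, which is of order $1/\Delta$, and the imaginary parts of the other terms have the same sign. This gives the lower bound. For the upper bound, note that on the imaginary axis the denominator in~\eqref{eq:chi} has modulus at least $4|v|\rho=2\Delta$.
\end{proof}

Thus, for almost every $(\eta_0,K)$ in this regime, weak coupling of either sign leads to case (b) of Theorem~\ref{thm:threshold} once $|K|/\Delta$ is large. Case (a) holds when $|K|/\Delta$ is small.

\section{Discussion}
\label{sec:disc}

We have determined what (out,out) assortativity can do near a stable fixed point of the mean-field equations, apart from the cases where $\gamma=1$ or (N) fails. Below the threshold it creates nothing. Above it, or whenever there is a non-degenerate rhythm, it can create any slow dynamics up to a small error. In those regimes the degree distributions, the four Pearson coefficients and the binned edge counts together do not bound the number of attractors, nor do they exclude chaos.

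This does not conflict with the computations in~\cite{BML}. Those followed solutions of the neutral equation, which are common to all $c$, in networks made by one rewiring rule. Our results show that the conclusion drawn there does not extend to (out,out) assortativity in general. Similarly, mean-field limit theory describes a network over finite times through observables indexed by trees~\cite{JPS,JZ}. Our networks behave exactly like the neutral one when the initial state does not depend on out-degree, yet they have very different attractors.

The nearest earlier result is that of Nijholt et al.~\cite{NPQT}, who give conditions under which identical systems with a stable equilibrium become chaotic under a suitable diffusive coupling. They also show that, for their versatile networks, the Taylor coefficients on a centre manifold can take any values. Our use of an eigenvector with unequal entries to set the cubic coefficient is related to that idea. They choose the form of the coupling, whereas here the coupling, the nonlinearity and the degrees are all given, and only the placement of the edges varies. Obtaining a prescribed field from fast slaved variables, as in Step~2 of Proposition~\ref{prop:phase}, follows the approach used for centralised networks in~\cite{VR}.

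There are several limitations. The functions $c$ that we construct vary on a fine scale, and we give no bounds on the number of clusters or on $1/\varepsilon$. We do not claim that they are typical. Theorem~\ref{thm:threshold}(a) is local, and does not exclude attractors far from $X^*$. For finite spiking networks we prove agreement only over finite times. On the other hand, the proof of Theorem~\ref{thm:rhythm} uses nothing about $F$, $s$ and $r$ except smoothness, so it applies to any population model of the form~\eqref{eq:cluster}. It would be interesting to know how much of this freedom remains when $c$ must have rank three, as in the approximation used in~\cite{BML}.

\appendix
\section{Finite networks}
\label{sec:app}

Fix an assortativity $c$ which is constant on products of finitely many clusters, and a solution $X_j(t)=(\zeta_{j,a}(t))$ of~\eqref{eq:cluster}. Give $N$ neurons independent degree labels $(a_n,b_n)$, and independent currents $\eta_n$. Given the labels, connect ordered pairs of distinct neurons independently with probabilities~\eqref{eq:prob}. This gives a directed graph with no loops or multiple edges. For a neuron in cluster $j$ with in-degree $a$, draw $\tan(\theta_n(0)/2)$ independently from the Lorentzian described by $\zeta_{j,a}(0)$.

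\begin{proposition}
Let $N\to\infty$, with $k\to\infty$ and $k/N\to0$. For each $T>0$, the mean of $e^{i\theta_n(t)}$ over the neurons in cluster $j$ with in-degree label $a$ converges in probability, uniformly on $[0,T]$, to $(1+i\zeta_{j,a}(t))/(1-i\zeta_{j,a}(t))$.
\end{proposition}

\begin{proof}
Let $\bar A$ be the expectation of $A$ given the labels. For $x,y\in\{-1,1\}^N$, the number $y^T(A-\bar A)x$ is a sum of independent centred terms, each bounded by one, with total variance $O(Nk)$. By Bernstein's inequality and a union bound over the $4^N$ pairs, all these numbers are $O(N\sqrt k)$ with probability tending to one. By convexity the same holds for $x,y\in[-1,1]^N$. So for a neuron in cluster $j$,
\[
I_n(t)=Ka_nY_j(t)+e_n(t),\qquad Y_j(t)=\frac1N\sum_{n'}c(b_n,b_{n'})\,b_{n'}P(\theta_{n'}(t)),
\]
where $N^{-1}\sum_n|e_n(t)|=O(k^{-1/2})$ uniformly in $t$. The $Y_j$ lie in a fixed ball $\mathcal Y$ of $L^\infty(0,T)$.

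Let $\Theta_n(t;Y)$ be the phase that neuron $n$ would have with input $Ka_nY$. If $|\eta_n|\leq\Lambda$, Gronwall's inequality gives $|\theta_n(t)-\Theta_n(t;Y_j)|\leq C_\Lambda\int_0^T|e_n|\,dt$. The limiting fraction of neurons with $|\eta_n|>\Lambda$ tends to zero as $\Lambda\to\infty$. We may therefore replace $\theta_n$ by $\Theta_n(\cdot\,;Y_j)$ in averages of bounded Lipschitz functions, with an error that tends to zero in probability, uniformly in $t$.

The ball $\mathcal Y$ is compact and metrisable in the weak-$*$ topology. Since~\eqref{eq:theta} is affine in the input, $\Theta_n$ is continuous on $[0,T]\times\mathcal Y$. The law of large numbers for bounded continuous random functions on a compact metric space then shows that these averages converge to their expectations, uniformly in $(t,Y)$. In particular we may substitute the random functions $Y_j$.

For a given input $Y$ the Ott/Antonsen description is exact. Indeed, the solution of $\dot V=V^2+\eta+KaY$ is holomorphic in $V(0)$ and $\eta$ in the upper half-plane, and it stays there. So $e^{i\theta}=(1+iV)/(1-iV)$ and its powers are bounded holomorphic functions. Their Lorentzian averages are their values at $V(0)=\zeta_{j,a}(0)$ and $\eta=\eta_0+i\Delta$.

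Let $\tilde X_j$ solve $\dot{\tilde X}_j=F(\tilde X_j)+BY_j$ with $\tilde X_j(0)=X_j(0)$. We have shown that the empirical order parameters are those of $\tilde X_j$ up to $o(1)$, and that
\[
Y_j=\sum_lS_{jl}\,s(\tilde X_l)+o(1)
\]
uniformly on $[0,T]$, in probability. In the variables $z$, which lie in the unit disc, the vector field~\eqref{eq:cluster} is polynomial in $z$ and $\bar z$, and hence Lipschitz. Gronwall's inequality completes the proof.
\end{proof}

\end{document}
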